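\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newcommand{\dm}{\mathsf{d_{max}}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{remark}[theorem]{\bf Remark}

\begin{document}

\title{Cancelling Known Interference over Time-Asynchronous Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study dirty paper coding when the encoder knows the interference noncausally but does not know its delay. The delay is an integer from a set of at least two values, each $o(n)$ in the block length $n$. For one uniform interferer on the noiseless modulo-$q$ channel, we show that the capacity is exactly $\frac12\log q$, however many delays are possible. The explicit rate known before was inversely proportional to the number of delays. For one white Gaussian interferer on the complex Gaussian channel, we determine the capacity to within $1.8$ bits for all powers. For two interferers with separate delays from any fixed finite set, we prove that the modulo-$q$ capacity and the Gaussian pre-log are bounded below by a very small positive constant that does not depend on the set. The interleavers for this result come from small cancellation groups. The result extends to any fixed number of interferers if the delay vectors are in general position. As a corollary, we give a three-user time-asynchronous Gaussian interference channel with correlated sources on which separate source and channel coding loses an unbounded number of bits.
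\end{abstract}

\section{Introduction}

A transmitter that knows what another transmitter is sending can either reinforce that signal or cancel it. Both uses seem to require knowledge of the relative delay at the receiver, which separate nodes often lack. It is therefore natural to ask how much of the benefit of cooperation remains when delays are unknown.

For independent messages on a multiple access channel, delays that are small compared with the block length cost nothing \cite{CMP}. Ebrahimzadeh Saffar, Badiei Khuzani and Mitran \cite{SKM} considered correlated sources and a maximum delay $\dm(n)\to\infty$ with $\dm(n)/n\to0$. They showed that reinforcement is then lost entirely. As a result, separate source and channel coding is optimal for the Gaussian multiple access relay channel under gain conditions, and for the two-user Gaussian interference channel with strong interference. Similar theorems hold under unknown phases \cite{SAM}. In these regimes each receiver decodes everything that it hears, so the question of cancellation does not arise.

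With a known delay, interference known to the encoder causes no loss on additive channels \cite{GP,Costa,ESZ}. Yemini, Somekh-Baruch and Leshem \cite{YSL} introduced the version with an unknown delay. For uniform binary interference, they found that the capacity is $1/2$ for two delays, and they achieved the rate $1/D$ for $D$ delays by time sharing. They also gave more general inner bounds, including multi-letter ones. The problem is a case of the multicast model of Khisti, Erez, Lapidoth and Wornell \cite{KELW}, in which one of $D$ known sequences interferes. When these sequences are independent and uniform, the binary capacity is exactly $1/D$ \cite{KELW}. At any one time, $D$ shifts of a memoryless sequence are also independent. This suggests that cancellation, like reinforcement, disappears as $D$ grows.

In this paper we show that it does not. All delays are integers of size $o(n)$, and at least two values are possible.
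\begin{enumerate}
\item With one uniform interferer, the noiseless modulo-$q$ channel has capacity $\frac12\log q$ for every delay set.
\item With one white Gaussian interferer, the Gaussian capacity is within $1.8$ bits of the average of two rates: the interference-free capacity, and the rate of treating interference as noise.
\item With two interferers, a fixed positive fraction of the modulo-$q$ capacity, and of the Gaussian pre-log, survives for every fixed finite set of delay pairs. The same holds for $L\ge3$ interferers, with a fraction depending on $L$, if the delay vectors are in general position.
\item In the timing model of \cite{SKM}, there is a three-user interference channel with power $P$ on which joint source-channel coding carries sources of total entropy $\frac32\log P+O(1)$, while separation carries at most $\log P+O(1)$.
\end{enumerate}

For one interferer, the encoder subtracts the interference \emph{reversed in time}. A reflection followed by any shift is again a reflection. Hence, whatever the delay, the outputs fall into pairs in whose sums the interference cancels. The pairing resembles Alamouti's code \cite{Alamouti}, and time reversal has been used to obtain transmit diversity under delay spread and timing errors \cite{LP,LiXia}. We have not found it used to cancel known interference. Our converses adapt the two-receiver argument of \cite{KELW}. The Gaussian scheme combines reversal with the superposition of \cite{KELW} and the modulo-lattice precoding of \cite{ESZ}.

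For two interferers, pairs must be replaced by larger sets of outputs, and our construction cannot work with commutative interleavers. We obtain suitable ones from finite quotients of graphical small cancellation groups, using a result of Osajda \cite{Osajda} that rests on the work of Wise \cite{Wise} and Agol \cite{Agol}. The resulting constant is extremely small. The point is that it does not decay with the timing uncertainty.

Section \ref{sec:problem} gives the model and a key lemma. Section \ref{sec:converse} proves the converses, and Section \ref{sec:ach} constructs the codes. Section \ref{sec:theorems} combines them into capacity theorems and derives the corollary on separation. Section \ref{sec:conclusion} concludes. The group-theoretic step is in the Appendix.

\section{Problem Statement and a Key Lemma}\label{sec:problem}

{\em Notation}: We write $X^n=(X[0],\dots,X[n-1])$, and $X[\mO]$ for the entries indexed by an ordered set $\mO$. The set of integers from $a$ to $b$ is $[a,b]$. Logarithms are to base $2$.

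A channel with $L$ interferers is given by
\begin{align}\label{eq:channel}
Y[i]=X[i]+\sum_{\ell=1}^{L}S_\ell[i-d_\ell]+Z[i],\qquad i\in[0,n-1].
\end{align}
The delay vector $d=(d_1,\dots,d_L)$ is constant over the block. It lies in a known set $\mD_n\subseteq[0,\dm(n)]^L$, where $\dm(n)/n\to0$. This includes both the fixed delay sets of \cite{YSL} and the growing ones of \cite{SKM}. The symbols $S_\ell[i]$, $i\in[-\dm,n-1]$, and $Z[i]$ are all independent. We consider two cases.
\begin{itemize}
\item The \emph{modulo channel}: addition is in $\ZZ_q$, each $S_\ell[i]$ is uniform, and $Z[i]=0$.
\item The \emph{Gaussian channel}: addition is in $\mathbb{C}$, $S_\ell[i]\sim\mathcal{CN}(0,Q)$, and $Z[i]\sim\mathcal{CN}(0,1)$.
\end{itemize}
When $L=1$ we drop the index $\ell$. We write $Y_d$ for the output block under delay $d$.

\begin{definition}
A code of length $n$ and rate $R$ carries a message $W$ that is uniform on $\lceil2^{nR}\rceil$ values and independent of the interference and noise. The encoder computes $X^n$ from $W$ and the entire sequences $S_1,\dots,S_L$, without knowing $d$. In the Gaussian case it must satisfy $\frac1n\sum_i\EE|X[i]|^2\le P$. The decoder estimates $W$ from $Y^n$ and $d$. The capacity $C$ is the supremum of the rates for which the error probability can be made to vanish uniformly over $d\in\mD_n$.
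\end{definition}

All of our codes use the following form of Shannon's random coding argument.

\begin{lemma}\label{lem:random}
For each $n$, fix a rule that computes $X^n$ from the interference and a sequence $V^n$. Let $V^n$ be i.i.d.\ with a fixed law, independent of the interference and noise. Suppose that for each $d\in\mD_n$ there are $m_n$ disjoint ordered $k$-tuples $\mO$ of time indices, called \emph{cells}, such that the pairs $(V[\mO],g(Y[\mO]))$ are i.i.d. Here $k$, the function $g$ and the law of a pair do not depend on $n$ or $d$. Let $I<\infty$ be the mutual information of a pair, and let $m_n/n\to\beta>0$. In the Gaussian case, suppose also that the $X[i]$ are i.i.d.\ with a fixed law of power less than $P$. Then $C\ge\beta I$.
\end{lemma}

\begin{IEEEproof}
Let $\imath$ be the information density of a pair, and let $R<\beta(I-\delta)$ with $\delta>0$. Draw an independent $V^n$ for each message. A message \emph{passes test $d$} if the sum of $\imath$ over the cells of $d$ exceeds $m_n(I-\delta)$. The decoder looks for a unique message that passes some test.

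Since $\EE\,\imath=I$ and $\EE\,2^{-\imath}\le1$, the Chernoff bound shows that the sent message fails the test of the true delay with exponentially small probability. Any other codeword is independent of $Y^n$, so by Markov's inequality it passes a given test with probability at most $2^{-m_n(I-\delta)}$. As $|\mD_n|$ is at most polynomial in $n$, the sum over $d$ of the error probabilities has vanishing mean.

In the Gaussian case, the encoder sends zeros whenever the energy of $X^n$ would exceed $nP$. This event does not depend on $d$, and its probability vanishes by the law of large numbers. Hence some codebook works for all $d$.
\end{IEEEproof}

This decoder does not use $d$. Our bounds on $C$ therefore hold whether or not the receiver is told the delay.

The key lemma applies to any memoryless channel with a delayed i.i.d.\ state, that is, $Y[i]\sim p(\,\cdot\,|X[i],S[i-d])$.

\begin{lemma}\label{lem:key}
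Let $L=1$. Let $V,V',S,S'$ be independent, where $V,V'$ have the same law and $S,S'$ have the law of the state. For a function $\psi$, let $Y$ and $Y'$ be conditionally independent with
\begin{align}\label{eq:crossed}
Y\sim p(\,\cdot\,|\psi(V,S),S'),\qquad Y'\sim p(\,\cdot\,|\psi(V',S'),S).
\end{align}
Assume that $I(V,V';Y,Y')<\infty$ and, in the Gaussian case, that $\EE|\psi(V,S)|^2<P$. Then
\begin{align}
C\ge\tfrac12 I(V,V';Y,Y').
\end{align}
\end{lemma}

\begin{IEEEproof}
Send $X[i]=\psi(V[i],S[n-1-i])$. For the delay $d$, take as cells the pairs $(i,i')$ with
\begin{align}
i+i'=n-1+d,\qquad d\le i<i'\le n-1.
\end{align}
There are $\lfloor(n-d)/2\rfloor\ge\lfloor(n-\dm)/2\rfloor$ of them. In each pair, $n-1-i=i'-d$ and $n-1-i'=i-d$. Thus the state used by the encoder at time $i$ is the one that acts on the channel at time $i'$, and conversely. Each cell therefore has the law \eqref{eq:crossed}. Different cells involve disjoint symbols of $V$ and $S$, so they are independent. Lemma \ref{lem:random} applies with $\beta=1/2$.
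\end{IEEEproof}

\begin{remark}
For finite alphabets, Lemma \ref{lem:key} shows that a positive synchronous capacity never decays to zero with the number of delays. Positivity requires $p(y|x_0,s_0)\ne p(y|x_1,s_0)$ for some $y,x_0,x_1$ and some $s_0$ with $p(s_0)>0$. Let $V$ be a fair bit, let $\psi(1,s_0)=x_1$, and let $\psi=x_0$ otherwise. Then
\[
\sum_{v,v'}(-1)^{v+v'}\Pr[Y=Y'=y\,|\,v,v']=p(s_0)^2\big(p(y|x_0,s_0)-p(y|x_1,s_0)\big)^2>0,
\]
so $I(V,V';Y,Y')>0$.
\end{remark}

\section{Converse}\label{sec:converse}

Both converses compare the outputs that one input produces under two delays, as in \cite{KELW}. The difference of these outputs does not involve the input.

\begin{lemma}\label{lem:convmod}
Suppose that, for all large $n$, $\mD_n$ contains a product of $L$ two-element sets. Then the modulo channel has $C\le2^{-L}\log q$.
\end{lemma}

\begin{IEEEproof}
For $\ell\in[0,L]$, define
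\[
\Delta_\ell=\min_d\big\{n\log q-H(Y_d|W,S_{\ell+1},\dots,S_L)\big\},
\]
where $d$ ranges over the product set. Clearly $\Delta_0\le n\log q$.

Let $d$ attain $\Delta_{\ell-1}$, and let $d'$ differ from $d$ only in coordinate $\ell$. Put $T=(W,S_{\ell+1},\dots,S_L)$ and $E=Y_d-Y_{d'}$. The vector $E$ is a function of $S_\ell$, so it is independent of $T$. It is uniform, because $E[i]$ contains the symbol $S_\ell[i-\min(d_\ell,d'_\ell)]$, which appears in no earlier entry. Hence
\begin{align*}
H(Y_d|T)+H(Y_{d'}|T)&\ge H(E|T)+H(Y_d|E,T)\\
&\ge n\log q+H(Y_d|S_\ell,T)=2n\log q-\Delta_{\ell-1}.
\end{align*}
It follows that $\Delta_\ell\le\Delta_{\ell-1}/2$. So some $d$ has $I(W;Y_d)\le\Delta_L\le2^{-L}n\log q$, and Fano's inequality completes the proof.
\end{IEEEproof}

For the Gaussian channel, define
\begin{align}
B(\theta)=\log\frac{1+P+\theta}{\sqrt\theta}.
\end{align}

\begin{lemma}\label{lem:convgauss}
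Let $L=1$ and $|\mD_n|\ge2$ for all large $n$. Then the Gaussian channel has $C\le\log(1+P)$, and
\begin{align}\label{eq:convgauss}
C\le B(\theta)+\log(1+1/\sqrt2)\qquad\text{for all }0<\theta\le Q.
\end{align}
\end{lemma}

\begin{IEEEproof}
The first bound follows by giving $S$ to the decoder.

For the second, write $S=S_a+S_b$, where $S_a$ and $S_b$ are independent white Gaussian sequences with variances $\theta$ and $Q-\theta$. Give $S_b$ to the decoder, which can then form $\bar Y_d[i]=X[i]+S_a[i-d]+Z[i]$. Fix $d<d'$ in $\mD_n$ and use the same noise for both. By Fano's inequality,
\begin{align}\label{eq:fano}
2nR-o(n)\le h(\bar Y_d)+h(\bar Y_{d'})-h(\bar Y_d,\bar Y_{d'}|W,S_b).
\end{align}
The difference $E=\bar Y_d-\bar Y_{d'}$ is a function of $S_a$, and each $E[i]$ contains the new symbol $S_a[i-d]$. Therefore
\begin{align}\label{eq:joint}
h(\bar Y_d,\bar Y_{d'}|W,S_b)\ge h(E)+h(\bar Y_d|W,S_a,S_b)\ge n\log(\pi e\theta)+n\log(\pi e).
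\end{align}
Next, let $P_i=\EE|X[i]|^2$. Since $S_a[i-d]+S_a[i-d']$ has variance $2\theta$, the Cauchy--Schwarz inequality gives
\[
\tfrac12\big(\EE|\bar Y_d[i]|^2+\EE|\bar Y_{d'}[i]|^2\big)\le1+P_i+\theta+\sqrt{2\theta P_i}\le(1+1/\sqrt2)(1+P_i+\theta).
\]
By the maximum entropy property of the Gaussian law and the concavity of the logarithm,
\begin{align}\label{eq:marg}
h(\bar Y_d)+h(\bar Y_{d'})\le2n\log\big(\pi e(1+1/\sqrt2)(1+P+\theta)\big).
\end{align}
Substituting \eqref{eq:joint} and \eqref{eq:marg} into \eqref{eq:fano} proves \eqref{eq:convgauss}.
\end{IEEEproof}

\section{Achievability}\label{sec:ach}

For $P_1>0$, let $\mathcal{V}(P_1)\subset\mathbb{C}$ be the square of area $6P_1$ centered at the origin. The uniform law on it has power $P_1$. We write $[x]$ for the reduction of $x$ into this square modulo the lattice $\sqrt{6P_1}\,(\ZZ+j\ZZ)$. Reduction never increases the modulus.

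\subsection{One Interferer}

\begin{lemma}\label{lem:achone}
Let $L=1$. The modulo channel has $C\ge\frac12\log q$. The Gaussian channel has $C\ge\log(1+\frac{P}{1+Q})$ and, for all $0<P_1\le P$,
\begin{align}\label{eq:achgauss}
C\ge\log\frac{1+P+Q}{1+P_1+Q}+\frac12\log(1+P_1)-\frac12\log\frac{\pi e}{3}.
\end{align}
\end{lemma}

\begin{IEEEproof}
We apply Lemma \ref{lem:key}. For the modulo channel, take $V$ uniform and $\psi(V,S)=V-S$. Then $Y+Y'=V+V'$, so $I(V,V';Y,Y')\ge\log q$.

The Gaussian bounds are continuous in the powers, so we may compute with input power exactly $P$. The first follows from $\psi(V,S)=V\sim\mathcal{CN}(0,P)$.

For the second, let $V=(V_0,V_1)$, where $V_0\sim\mathcal{CN}(0,P-P_1)$ and $V_1$ is independent and uniform on $\mathcal{V}(P_1)$. With $\alpha=P_1/(1+P_1)$, set
\[
\psi(V,S)=V_0+X_1,\qquad X_1=[V_1-\alpha S].
\]
The variable $X_1$ is uniform and independent of $S$. The outputs are $Y=V_0+X_1+S'+Z$ and $Y'=V_0'+X_1'+S+Z'$, and all eight summands are independent. Gaussian noise is the worst for a Gaussian input, so
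\begin{align}\label{eq:top}
I(V_0,V_0';Y,Y')\ge2\log\frac{1+P+Q}{1+P_1+Q}.
\end{align}
Given $V_0$ and $V_0'$, one can compute
\[
T=[\alpha(Y+Y'-V_0-V_0')]=[A+E],
\]
where $A=[V_1+V_1']$ and $E=\alpha(Z+Z')-(1-\alpha)(X_1+X_1')$. Here $A$ is uniform and $\EE|E|^2=2P_1/(1+P_1)$. Thus
\begin{align}\label{eq:bottom}
I(V_1,V_1';Y,Y'|V_0,V_0')\ge I(A;T)\ge h(A)-h([E])\ge\log\frac{3(1+P_1)}{\pi e}.
\end{align}
Half of the sum of \eqref{eq:top} and \eqref{eq:bottom} is \eqref{eq:achgauss}.
\end{IEEEproof}

\subsection{Several Interferers}

If two interferers are both reversed, each calls for a different pairing of the outputs. We need cells that serve all interferers at once, and whose size does not grow with the delays. The next definition records what is required.

\begin{definition}
A \emph{pattern} of size $k$ and period $N$ for a set $\mD\subset\ZZ^L$ consists of
\begin{itemize}
\item a set $\mF$ with $k$ elements, signs $\epsilon_f\in\{\pm1\}$ for $f\in\mF$, and maps $a_1,\dots,a_L:\mF\to\mF$, not necessarily injective;
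\item a finite group $G$, an element $t\in G$ of order $N$, and elements $c_{f,\ell}\in G$;
\item for each $d\in\mD$, a map $\gamma_d:\mF\to G$ such that
\begin{align}\label{eq:pattern}
\gamma_d(a_\ell f)=\gamma_d(f)\,t^{\epsilon_fd_\ell}\,c_{f,\ell}\qquad\text{for all }f\in\mF,\ \ell\in[1,L].
\end{align}
\end{itemize}
\end{definition}

Only $\gamma_d$ depends on $d$, and the encoder will not use it.

\begin{lemma}\label{lem:pattern}
Let $\mD_n=\mD\subseteq[0,D]^L$ be fixed, and suppose that $\mD$ has a pattern of size $k$ and period $N>kD$. Put $\beta=1/k-D/N$. Then $C\ge\beta\log q$ for the modulo channel, and $C\ge\beta\log\frac{6P}{\pi ek}$ for the Gaussian channel with any $Q$.
\end{lemma}

\begin{IEEEproof}
Identify a segment of $n_0=k|G|$ consecutive times with $\mF\times G$ as follows. For each $f$, split $\{f\}\times G$ into the cycles of the map $(f,x)\mapsto(f,xt^{\epsilon_f})$. Lay out each cycle as a run of $N$ consecutive times, so that $(f,xt^{\epsilon_f})$ immediately precedes $(f,x)$ unless $(f,x)$ starts the run. Define
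\[
\sigma_\ell(f,x)=(a_\ell f,\,xc_{f,\ell}),\qquad \tilde S[i]=\sum_{\ell=1}^L\ \sum_{i':\,\sigma_\ell(i')=i}S_\ell[i'].
\]
The sequence $\tilde S$ does not depend on $d$.

For a given $d$, the sets $\mO_b=\{(f,b\gamma_d(f)):f\in\mF\}$, $b\in G$, partition the segment. Discard those that contain one of the first $D$ times of a run. At least $n_0/k-n_0D/N=\beta n_0$ remain, and these are the cells. By \eqref{eq:pattern},
\[
\sigma_\ell(f,x)\in\mO_b\iff xc_{f,\ell}=b\gamma_d(a_\ell f)\iff x=b\gamma_d(f)t^{\epsilon_fd_\ell}.
\]
For a cell, the last condition says that $(f,x)$ comes $d_\ell$ steps before $(f,b\gamma_d(f))$. Thus $\sigma_\ell^{-1}(\mO)=\mO-d_\ell$ for each cell $\mO$, and
\begin{align}\label{eq:cancel}
\sum_{i\in\mO}\tilde S[i]=\sum_{i\in\mO}\sum_{\ell=1}^LS_\ell[i-d_\ell].
\end{align}

Repeat this arrangement on consecutive segments. On the modulo channel, send $X[i]=V[i]-\tilde S[i]$ with $V[i]$ uniform. By \eqref{eq:cancel}, $\sum_{\mO}Y[i]=\sum_{\mO}V[i]$, which carries $\log q$ bits.

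On the Gaussian channel, take $P_1<P$ and send $X[i]=[V[i]-\tilde S[i]]$ with $V[i]$ uniform on $\mathcal{V}(P_1)$. The $X[i]$ are i.i.d.\ and uniform, and $[\sum_{\mO}Y[i]]=[\sum_{\mO}(V[i]+Z[i])]$. This statistic has mutual information at least $\log(6P_1)-\log(\pi ek)$ with $V[\mO]$.

In both cases Lemma \ref{lem:random} applies. Finally, let $P_1\to P$.
\end{IEEEproof}

\begin{remark}
An abelian $G$ is useless when $L=2$ and $\mD$ contains $(1,0)$ and $(0,1)$. For $\xi=\gamma_{(1,0)}\gamma_{(0,1)}^{-1}$, \eqref{eq:pattern} then gives $\xi(a_1f)=\xi(f)t^{\epsilon_f}$ and $\xi(a_2f)=\xi(f)t^{-\epsilon_f}$. So $\xi(\mF)$ is closed under multiplication by $t$, which forces $N\le k$.
\end{remark}

We build patterns on graphs of large girth. Take a finite group with generators $x_1,\dots,x_r$, $r\ge2$, in which no nonempty reduced word of length at most $216$ is trivial. Such a group exists because free groups are residually finite, that is, each nontrivial element survives in some finite quotient. Let $\mM$ be its Cayley graph, with edges $y\to yx_j$. Let $\widehat\mM$ be the \emph{$\ZZ_2$-homology cover} of $\mM$, the finite cover given by the kernel of $\pi_1(\mM)\to H_1(\mM;\ZZ_2)$.

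Let $w$ assign an integer to each edge of $\mM$. For an edge $e$ at a vertex $y$, define its \emph{position} $\rho_w(y,e)$ to be $w(e)$ if $e$ leaves $y$, and $0$ if $e$ enters $y$. Paths may traverse edges in either direction. At each interior vertex $y$, a non-backtracking path makes a \emph{turn} from an edge $e$ to another edge $e'$. The \emph{value} of the turn is $\rho_w(y,e')-\rho_w(y,e)$. A family $(w_d)_{d\in\mD}$ is \emph{separated} if, for all $d\ne d'$, every non-backtracking path with five edges has a turn whose values under $w_d$ and $w_{d'}$ differ.

\begin{lemma}\label{lem:closing}
Let $(w_d)_{d\in\mD}$ be a finite separated family, and let $N_0\ge1$. Then there are a finite group $G$, an element $t\in G$ of order at least $N_0$, elements $c_e\in G$ for the edges $e$ of $\mM$, and maps $\phi_d$ from the vertices of $\widehat\mM$ to $G$, such that
\begin{align}\label{eq:closing}
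\phi_d(\hat y')=\phi_d(\hat y)\,t^{w_d(e)}\,c_e
\end{align}
for every $d\in\mD$ and every edge $\hat y\to\hat y'$ of $\widehat\mM$ lying over $e$.
\end{lemma}

The proof is in the Appendix. The essential feature is that $\widehat\mM$ depends on neither $\mD$ nor $N_0$.

We say that $\mD\subset\ZZ^L$ is in \emph{general position} if, for all distinct $d,d'\in\mD$, the coordinates of $d-d'$ are nonzero and distinct. An example is $\{(\delta,2\delta,\dots,L\delta):\delta\in[0,D]\}$.

\begin{lemma}\label{lem:exist}
For each $L\ge2$ there is an integer $k_L$ with the following property. Let $\mD\subset\ZZ^L$ be finite, and suppose that $L=2$ or that $\mD$ is in general position. Then $\mD$ has patterns of size $k_L$ and arbitrarily large period.
\end{lemma}

\begin{IEEEproof}
Call a turn \emph{null} if both of its edges enter the vertex. Two consecutive turns cannot both be null, because the edge between them leaves one of the two vertices.

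{\em The case $L\ge3$}: Take $r=L$ and $w_d(y\to yx_\ell)=d_\ell$. A non-null turn has value $\pm d_\ell$ or $d_\ell-d_{\ell'}$ with $\ell\ne\ell'$. By general position, the family is separated. Apply Lemma \ref{lem:closing}. Let $\mF$ be the vertex set of $\widehat\mM$, with all signs $+1$. Let $a_\ell$ follow the outgoing edge over $e=(y\to yx_\ell)$, and put $c_{f,\ell}=c_e$ and $\gamma_d=\phi_d$. Then \eqref{eq:closing} is \eqref{eq:pattern}.

{\em The case $L=2$}: The weights above need not be separated, since two delay pairs may share $d_1$, $d_2$ or $d_1-d_2$. We use reflections to replace $d_1$ and $d_2$ by other linear forms. For $\kappa\in\{1,3,5\}$, let
\[
\mathcal{P}_\kappa=\{(0,0)\}\cup\{(z,1-z):z\in[-\kappa,\kappa]\}\cup\{(z,2-z):z\in[1-\kappa,\kappa+1]\}.
\]
Set $\epsilon_p=-1$ on the third set and $\epsilon_p=+1$ on the first two. Let $\mathbf{e}_1,\mathbf{e}_2$ be the unit vectors. For $p\in\mathcal{P}_\kappa$, the point $p+\epsilon_p\mathbf{e}_\ell$ lies in $\mathcal{P}_\kappa$, with two exceptions. These occur for $\ell=2$ at $p=(-\kappa,\kappa+1)$ and $p=(\kappa+1,1-\kappa)$, and they lead to
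\[
u_1(\kappa)=(-\kappa,\kappa+2),\qquad u_2(\kappa)=(\kappa+1,-\kappa).
\]
For $\kappa=1,3,5$, the vectors $u_1$, $u_2$ and $u_1-u_2$ have slopes
\begin{align}\label{eq:slopes}
-3,\ -\tfrac12,\ -\tfrac43;\qquad-\tfrac53,\ -\tfrac34,\ -\tfrac87;\qquad-\tfrac75,\ -\tfrac56,\ -\tfrac{12}{11}.
\end{align}
These nine numbers are distinct.

Take $r=2$. By passing to a subgroup of the product with $\ZZ_3$, we may assume that the group defining $\mM$ has a homomorphism $\chi$ to $\ZZ_3=\{0,1,2\}$ with $\chi(x_1)=1$ and $\chi(x_2)=2$. Give the vertex $y$ the \emph{type} $\kappa(y)=2\chi(y)+1$. Adjacent vertices have different types, and so do the two in-neighbors of any vertex. Define
\[
w_d(y\to yx_j)=\langle u_j(\kappa(y)),d\rangle .
\]
A non-null turn at $y$ has value $\pm\langle u,d\rangle$, where $u$ is one of the three vectors $u_1,u_2,u_1-u_2$ of type $\kappa(y)$.

Consider four consecutive turns. If one of the middle two is null, then the turns next to it are non-null and occur at the two in-neighbors of its vertex. Otherwise, the middle two are non-null and occur at adjacent vertices. In either case there are non-null turns at two different types. By \eqref{eq:slopes}, their values determine $d$. So the family is separated, and Lemma \ref{lem:closing} applies.

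Let $\mF$ consist of the pairs $f=(\hat y,p)$, where $\hat y$ is a vertex of $\widehat\mM$ over $y$ and $p\in\mathcal{P}_{\kappa(y)}$. Put $\epsilon_f=\epsilon_p$ and
\[
\gamma_d(\hat y,p)=\phi_d(\hat y)\,t^{\langle p,d\rangle}.
\]
To define $a_\ell f$, let $p'=p+\epsilon_p\mathbf{e}_\ell$.
\begin{itemize}
\item If $p'\in\mathcal{P}_{\kappa(y)}$, put $a_\ell f=(\hat y,p')$ and $c_{f,\ell}=1$. Then \eqref{eq:pattern} is immediate.
\item If $p'=u_j(\kappa(y))$, let $\hat y\to\hat y'$ be the edge over $e=(y\to yx_j)$. Put $a_\ell f=(\hat y',(0,0))$ and $c_{f,\ell}=c_e$. Then \eqref{eq:pattern} is \eqref{eq:closing}.
\end{itemize}
In both constructions, $|\mF|$ depends on neither $\mD$ nor $N_0$.
\end{IEEEproof}

\section{Capacity Theorems}\label{sec:theorems}

\begin{theorem}\label{thm:one}
{\em One interferer}: Let $L=1$, let $|\mD_n|\ge2$ for all large $n$, and let $\dm(n)/n\to0$. Then the modulo channel has capacity
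\begin{align}
C=\tfrac12\log q.
\end{align}
For all $P,Q>0$, the capacity of the Gaussian channel satisfies $|C-C^*|\le1.8$, where
\begin{align}
C^*=\frac12\log(1+P)+\frac12\log\Big(1+\frac{P}{1+Q}\Big).
\end{align}
\end{theorem}

\begin{IEEEproof}
The first statement follows from Lemmas \ref{lem:convmod} and \ref{lem:achone}.

In the Gaussian case, $C$ lies between $\log(1+\frac P{1+Q})$ and $\log(1+P)$, and $C^*$ is the midpoint. If $Q\le1$, this interval has length at most $1$.

If $Q>1$, put $\theta=\min(Q,1+P)$ and $P_1=\theta-1$. The first two terms of \eqref{eq:achgauss} then add up to $B(\theta)-1$. Since $\frac12\log\frac{\pi e}3<0.76$ and $\log(1+1/\sqrt2)<0.78$, Lemmas \ref{lem:convgauss} and \ref{lem:achone} give
\[
B(\theta)-1.76\le C\le B(\theta)+0.78 .
\]
It remains to check that $0\le B(\theta)-C^*\le1$. If $Q\le1+P$, this difference is $\frac12\log\big((1+\frac Q{1+P})(1+\frac1Q)\big)$. If $Q>1+P$, it is $1-\frac12\log(1+\frac P{1+Q})$. Both lie between $0$ and $1$.
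\end{IEEEproof}

\begin{theorem}\label{thm:several}
{\em Several interferers}: For each $L\ge2$ there is an integer $k_L$ with the following property. Let $\mD_n=\mD$ be a fixed finite set, and suppose that $L=2$ or that $\mD$ is in general position. Then
\begin{align}
C\ge\frac{\log q}{k_L}\quad\text{(modulo channel)},\qquad C\ge\frac1{k_L}\log\frac{6P}{\pi ek_L}\quad\text{(Gaussian channel, any $Q$)}.
\end{align}
In particular, for $L=2$ and $\mD=[0,D]^2$, the modulo channel satisfies $1/k_2\le C/\log q\le1/4$ for every $D\ge1$.
\end{theorem}

\begin{IEEEproof}
Combine Lemmas \ref{lem:pattern} and \ref{lem:exist}, and let the period tend to infinity. The upper bound is Lemma \ref{lem:convmod}.
\end{IEEEproof}

We now return to correlated sources in the timing model of \cite{SKM}. Three encoders map their source blocks $U_j^n$ to codewords $X_j^n$ of power at most $P$, with $X_j[i]=0$ outside $[0,n-1]$. For $i\in[0,n+\dm-1]$, the receivers observe
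\begin{align*}
Y_1[i]&=X_1[i-d_1]+X_2[i-d_2]+X_3[i-d_3]+Z_1[i],\\
Y_j[i]&=X_j[i-d_j]+Z_j[i],\qquad j=2,3,
\end{align*}
with independent $\mathcal{CN}(0,1)$ noises. Only the receivers know the delays. Receiver $j$ must recover $U_j^n$ reliably, uniformly over $(d_1,d_2,d_3)\in[0,\dm]^3$, where $1\le\dm(n)=o(n)$. The sources are memoryless with finite alphabets, $U_2=U_3$, and $U_1$ is independent of $U_2$. By \emph{separation} we mean compressing each source and sending the indices with a channel code that is reliable for independent uniform messages.

\begin{corollary}\label{cor:ic}
On this channel, reliable communication is possible if
\begin{align}\label{eq:icach}
H(U_1)<\tfrac12\log(1+P),\qquad H(U_2)<\log(1+P),
\end{align}
and only if
\begin{align}\label{eq:icconv}
2H(U_1)+H(U_2)\le2\log(1+9P)+2,\qquad H(U_2)\le\log(1+P).
\end{align}
Separation requires $H(U_1)+H(U_2)\le\log(1+2P)$. Thus, over sources of this form, the supremum of the total entropy is $\frac32\log P+O(1)$ as $P\to\infty$, while separation attains at most $\log P+O(1)$.
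\end{corollary}

\begin{IEEEproof}
{\em Sufficiency}: Encoder 2 uses a point-to-point source-channel code. Encoder 3 knows $X_2$ and sends $X_3[i]=-X_2[n-1-i]$. Receivers 2 and 3 can then decode. Whenever $i+i'=n-1+d_2+d_3$, the terms in $X_2$ and $X_3$ cancel in
\[
Y_1[i]+Y_1[i']=X_1[i-d_1]+X_1[i'-d_1]+Z_1[i]+Z_1[i'].
\]
There are $n/2-O(\dm)$ disjoint such pairs within $[d_1,n-1+d_1]$. With Gaussian $X_1$, each carries $\log(1+P)$ bits. Encoder 1 compresses its source and uses the random code of Lemma \ref{lem:random}, whose analysis holds for any law of the message. This proves \eqref{eq:icach}.

{\em Necessity}: The second bound in \eqref{eq:icconv} is the point-to-point converse. For the first, let $Y$ and $Y'$ be the outputs at receiver 1 under the delays $(0,0,0)$ and $(0,1,0)$, with independent noises $Z$ and $Z'$. Let $Y_2=X_2+Z_2$. Keep only the first $n'=n+1$ samples, since the rest are pure noise. Then
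\[
E=Y-Y'=JX_2+Z-Z',
\]
where $(Jx)[i]=x[i]-x[i-1]$ and $x[-1]=0$. Since $\det J=1$,
\[
I(U_2^n;Y_2|E)=h(JY_2-E\,|E)-h(Z_2)\le h(JZ_2-Z+Z')-h(Z_2)\le n'\log4 .
\]
Hence $I(U_2^n;Y,Y'|U_1^n)\ge I(U_2^n;E)\ge I(U_2^n;Y_2)-2n'$. On the other hand,
\[
I(U_1^n;Y)+I(U_1^n;Y')+I(U_2^n;Y,Y'|U_1^n)\le h(Y)+h(Y')-h(Z,Z')\le2n'\log(1+9P).
\]
Fano's inequality now gives \eqref{eq:icconv}.

{\em Separation}: The message rates must satisfy $R_j\ge H(U_j)$. With independent messages and zero delays, $I(X_2;Y_2)=I(X_2;Y_1|X_1,X_3)$. Therefore
\[
n(R_1+R_2)-o(n)\le I(X_1;Y_1|X_3)+I(X_2;Y_1|X_1,X_3)\le n\log(1+2P).
\]
\end{IEEEproof}

Corollary \ref{cor:ic} is consistent with the separation theorems of \cite{SKM}. Receiver 1 does not decode the interference, and the correlation between the sources is used only to cancel it.

\section{Conclusion}\label{sec:conclusion}

Unknown delays remove the gain from reinforcing a known signal \cite{SKM}, but only part of the gain from cancelling one. With one interferer and integer delays of size $o(n)$, exactly half of the capacity of the modulo channel survives. On the Gaussian channel, half of the dirty paper gain survives, up to $1.8$ bits. With two interferers and any fixed finite delay set, a positive rate survives that does not depend on the set. We have not determined the exact Gaussian capacity or the true constant for two interferers. We have also not settled the case of three or more interferers with arbitrary delay sets, or that of fractional delays.

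\appendices

\section{Proof of Lemma \ref{lem:closing}}

A \emph{labelling} of a graph gives each edge a direction and a letter from a finite alphabet. Each path then spells a word in the letters and their inverses. The labelling is \emph{reduced} if no two edges with the same letter leave the same vertex or enter the same vertex. For a family of labelled graphs, a \emph{piece} is a reduced word spelled by two different paths, in the same graph or in different graphs. We use the following result. It is Lemmas 2.1 and 2.3 of \cite{Osajda}, combined as in Section 3 there with the theorems of Wise \cite{Wise} and Agol \cite{Agol}.

\begin{theorem}[\cite{Osajda}]\label{thm:osajda}
Let $\Theta_1,\dots,\Theta_m$ be finite connected simple graphs with reduced labellings and without separating edges. Suppose that every piece occurring in $\Theta_j$ is shorter than $\mathrm{girth}(\Theta_j)/24$. Let $\widehat\Theta_j$ be the $\ZZ_2$-homology cover of $\Theta_j$, with the induced labelling. Let $\widehat G$ be the group generated by the letters, with the words spelled by closed paths of the $\widehat\Theta_j$ as relators. Then $\widehat G$ is residually finite, and each $\widehat\Theta_j$ embeds as a labelled graph in the Cayley graph of $\widehat G$.
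\end{theorem}

{\em The graphs}: Choose an integer $M\ge N_0$ with $M\ge2|w_d(e)|$ for all $d$ and $e$. For each $d\in\mD$, build $\Theta_d$ from $\mM$ in two steps.
\begin{itemize}
\item Replace each vertex $y$ by a \emph{segment}. Its vertices are the integers between the smallest and the largest position $\rho_{w_d}(y,e)$, which include $0$. Its edges $z\to z+1$ are labelled $t$.
\item Replace each edge $e=(y\to y')$ by an \emph{arc} from the point $w_d(e)$ of the segment of $y$ to the point $0$ of the segment of $y'$. The arc spells $c_e=s_{e,1}\cdots s_{e,M}$.
\end{itemize}
The letters $s_{e,j}$ are distinct, and the same letters are used for every $d$. Add one more graph $\Theta_*$, a cycle that spells $t^{N_0}$ followed by $24M$ new distinct letters.

These graphs are simple and connected, and their labellings are reduced. Segments have length at most $M$, and $\mathrm{girth}(\Theta_d)>216M$. A finite connected graph has a vertex that is not a cut vertex, so the vertex-transitive graph $\mM$ has no cut vertex. Hence every arc lies on a cycle. So does every edge of a segment, since both ends of the segment carry arcs. Thus there are no separating edges.

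{\em The pieces}: A piece occurring in $\Theta_*$ is a power of $t$ of length at most $N_0<\mathrm{girth}(\Theta_*)/24$. A piece occurring in $\Theta_d$ that is a power of $t$ has length at most $M$.

Now consider a piece that contains a letter $s_{e,j}$ or its inverse. This letter occurs once in each $\Theta_d$, and the labelling is reduced, so the word is spelled by at most one path in each graph. It is therefore spelled in $\Theta_d$ and in $\Theta_{d'}$ for some $d\ne d'$. Since segments are trees, the arcs that it meets form a non-backtracking path of $\mM$, and this path is the same in both graphs. Between two consecutive arcs, the exponent of $t$ is the value of the turn. So $w_d$ and $w_{d'}$ agree on every turn of the path. As the family is separated, the path has at most four edges. The piece thus lies along at most four arcs and five segments, and its length is at most
\[
9M<\mathrm{girth}(\Theta_d)/24 .
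\]
Theorem \ref{thm:osajda} therefore applies.

{\em The group}: Collapsing the segments is a homotopy equivalence from $\Theta_d$ to $\mM$. Hence $\widehat\Theta_d$ is obtained from $\widehat\mM$ by the same two replacements. Fix a base vertex of $\widehat\Theta_d$. Let $\phi_d(\hat y)\in\widehat G$ be the element spelled by a path from it to the point $0$ of the segment of $\hat y$. This does not depend on the path, because closed paths spell relators. Extending the path along the segment and then along an outgoing arc gives \eqref{eq:closing} in $\widehat G$.

Finally, $\widehat\Theta_*$ embeds in the Cayley graph, so $t,t^2,\dots,t^{N_0}$ are nontrivial in $\widehat G$. By residual finiteness, they all remain nontrivial in some finite quotient $G$. The images of $t$, $c_e$ and $\phi_d$ in $G$ have the required properties. \hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{CMP} T.~M. Cover, R.~J. McEliece, and E.~C. Posner, ``Asynchronous multiple-access channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~4, 1981.

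\bibitem{SKM} H.~Ebrahimzadeh Saffar, M.~Badiei Khuzani, and P.~Mitran, ``Time-asynchronous Gaussian multiple access relay channel with correlated sources,'' arXiv:1408.1750, 2014.

\bibitem{SAM} H.~Ebrahimzadeh Saffar, E.~Haj Mirza Alian, and P.~Mitran, ``Separation theorems for phase-incoherent multiple-user channels,'' arXiv:1110.3062, 2011.

\bibitem{GP} S.~I. Gel'fand and M.~S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, no.~1, pp.~19--31, 1980.

\bibitem{Costa} M.~H.~M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~3, pp.~439--441, 1983.

\bibitem{ESZ} U.~Erez, S.~Shamai, and R.~Zamir, ``Capacity and lattice strategies for canceling known interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~11, 2005.

\bibitem{YSL} M.~Yemini, A.~Somekh-Baruch, and A.~Leshem, ``Asynchronous transmission over single-user state-dependent channels,'' arXiv:1402.1617, 2014.

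\bibitem{KELW} A.~Khisti, U.~Erez, A.~Lapidoth, and G.~W. Wornell, ``Carbon copying onto dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~5, 2007. arXiv:cs/0511095.

\bibitem{Alamouti} S.~M. Alamouti, ``A simple transmit diversity technique for wireless communications,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~16, no.~8, 1998.

\bibitem{LP} E.~Lindskog and A.~Paulraj, ``A transmit diversity scheme for channels with intersymbol interference,'' in \emph{Proc. IEEE Int. Conf. Commun.}, 2000.

\bibitem{LiXia} Z.~Li and X.-G. Xia, ``A simple Alamouti space-time transmission scheme for asynchronous cooperative systems,'' \emph{IEEE Signal Process. Lett.}, vol.~14, no.~11, 2007.

\bibitem{Osajda} D.~Osajda, ``Residually finite non-exact groups,'' \emph{Geom. Funct. Anal.}, vol.~28, 2018. Numbering as in arXiv:1703.03791.

\bibitem{Wise} D.~T. Wise, \emph{The Structure of Groups with a Quasiconvex Hierarchy}, Annals of Mathematics Studies. Princeton University Press, 2021.

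\bibitem{Agol} I.~Agol, ``The virtual Haken conjecture,'' with an appendix by I.~Agol, D.~Groves, and J.~Manning, \emph{Doc. Math.}, vol.~18, pp.~1045--1087, 2013.

\end{thebibliography}

\end{document}
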